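\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption Set}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On the Number of Machines for which Averaging Remains Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $N$ observations are split among $m$ machines and the $m$ empirical risk minimizers are averaged. Rosenblatt and Nadler showed that for fixed $m$ the average is first-order equivalent to the centralized estimator, even if the loss is neither smooth nor convex. We determine how fast $m$ may grow for such losses. Let the gradient of the loss be $\alpha$-H\"older in quadratic mean, and let the population Hessian and gradient covariance be Lipschitz. We prove that equivalence holds whenever
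\[
m=o\big(N^{\min\{1/2,\;2\alpha/(1+\alpha)\}}\big),
\]
and that for every $\alpha\in(0,1]$ there is a loss for which this condition is also necessary. The $\sqrt N$ limit known for smooth losses thus persists exactly down to $\alpha=1/3$. For $\alpha>1/3$ we also prove that the classical second order bias formula remains valid in every non-lattice direction, although the loss need not have a second derivative. At $\alpha=1/3$ the formula can fail.
\end{abstract}

\section{Introduction}

When a dataset is too large for one computer, a simple way to fit a model is to deal its $N$ observations to $m$ machines, let each minimize the empirical risk of its $n=N/m$ observations, and average the results. \citet[Theorem 1]{RN} proved that to first order this is as accurate as minimizing the empirical risk of the whole sample. Their theorem asks little of the loss, which must be Lipschitz and almost surely differentiable at the target, but need not be convex or twice differentiable. It does, however, keep $m$ fixed. This leaves three questions: (i) how fast may $m$ grow for such losses? (ii) which property of the loss sets the limit? and (iii) how much accuracy is lost when the limit is reached?

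Averaging does not reduce bias, so all three questions concern the bias of a single machine. For losses with a Lipschitz Hessian the bias is $O(1/n)$, which permits $m=o(\sqrt N)$ \citep{ZDW}. With three derivatives its leading term is known as well \citep{RSU,RN}. Without smoothness, the standard device is to bound the bias by the remainder in a Bahadur representation, such as that of \citet{HS}. If the gradient is $\alpha$-H\"older in quadratic mean, this remainder is typically of order $n^{-(1+\alpha)/2}$, up to logarithms, so the argument stops at $N^{\alpha/(1+\alpha)}$ machines.

Sharper results exploit special structure. The closest to ours is that of \citet[Corollary 3.3]{VCC} on linear quantile regression, where $\alpha=1/2$. They show that $m=o(\sqrt N/\log N)$ is sufficient and $m=o(\sqrt N)$ is necessary. For the same model, \citet{Portnoy} obtained a nearly root-$n$ normal approximation, and \citet{FGW} a bias expansion with terms that depend on the sample moments at the solution. For a scalar parameter, \citet{BBG} proved Berry--Esseen bounds for M-estimators, and \citet{Minsker} turned bounds of this kind into guarantees for median aggregation. \citet{SLS} studied the averaging of cube-root estimators, which lie outside the Lipschitz class. We know of no earlier work that finds the limit on $m$ as a function of the regularity of a general loss.

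In Section~\ref{sec:first} we find this limit, with no logarithmic gap. It is $N^{2\alpha/(1+\alpha)}$ for $\alpha\le1/3$, the square of what the Bahadur argument gives, and $\sqrt N$ for all $\alpha\ge1/3$. The dimension is arbitrary but fixed, and we assume no convexity, piecewise smoothness or regression structure. In Section~\ref{sec:second} we obtain the exact second order bias for $\alpha>1/3$, and with it the accuracy loss at the critical number of machines. Section~\ref{sec:examples} contains examples, one of which closes the gap left by \citet{VCC} at a fixed quantile level. Section~\ref{sec:discussion} describes the ideas of the proof and their origins. The proofs themselves are deferred to the appendices.

\section{Problem Setup}

Let $Z_1,\dots,Z_N$ be independent copies of $Z$, and let $f(Z,\theta)$ be an integrable loss indexed by $\theta\in\Theta\subset\R^p$. The target $\theta^*$ minimizes the risk $R(\theta)=\E f(Z,\theta)$. We write $\hat\theta_n$ for a global minimizer over $\Theta$ of
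\[
\hat R_n(\theta)=\frac1n\sum_{i=1}^n f(Z_i,\theta),
\]
with ties broken by any measurable rule. Applying this rule to $m$ disjoint blocks of $n=N/m$ observations gives $\hat\theta_n^{(1)},\dots,\hat\theta_n^{(m)}$. We compare the centralized estimator $\hat\theta_N$ with
\[
\bar\theta=\frac1m\sum_{j=1}^m\hat\theta_n^{(j)},\qquad\text{whose bias is}\qquad b_n=\E\hat\theta_n-\theta^*.
\]
Limits are taken as $n\to\infty$, with the loss and the law of $Z$ fixed, and with $m=m_n\ge1$ an arbitrary sequence. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and a prime for transposition.

\section{Growing-$m$ Setting}

\subsection{First Order Equivalence}\label{sec:first}

Our conditions distinguish between the individual losses, which may be rough, and two population quantities, which are regular.

\begin{assum}\label{as}
There are an exponent $\alpha\in(0,1]$ and a closed ball $B\subset\Theta$ centered at $\theta^*$ such that:
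\begin{enumerate}[label=A\arabic*,leftmargin=4em]
\item $\Theta$ is compact and convex, and $\theta^*$ is the unique minimizer of $R$.
\item $|f(Z,\theta)-f(Z,\vartheta)|\le M(Z)|\theta-\vartheta|$ on $\Theta$, where $M(Z)$ has moments of all orders.
\item For each $\theta\in B$, the loss is almost surely differentiable at $\theta$, and
\[
\E|\nabla f(Z,\theta)-\nabla f(Z,\vartheta)|^2\le C|\theta-\vartheta|^{2\alpha},\qquad\theta,\vartheta\in B.
\]
\item The matrices $V_\theta=\nabla^2R(\theta)$ and $\Sigma_\theta=\Cov\nabla f(Z,\theta)$ exist and are Lipschitz on $B$. Their values $V$ and $\Sigma$ at $\theta^*$ are non-singular.
\end{enumerate}
\end{assum}

The results are expressed through the exponents
\[
\beta=\min\Big\{1,\frac{1+\alpha}{2(1-\alpha)}\Big\},\qquad
\nu=1-\frac1{2\beta}=\min\Big\{\frac12,\frac{2\alpha}{1+\alpha}\Big\}.
\]

\begin{theorem}\label{thm:main}
Under Assumption Set~\ref{as}, for every sequence $m$,
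\begin{equation}\label{eq:main}
|b_n|=O(n^{-\beta}),\qquad \E|\bar\theta-\hat\theta_N-b_n|^2=o(1/N).
\end{equation}
If $m=o(N^\nu)$, then $\sqrt N(\bar\theta-\hat\theta_N)\to0$ in $L^2$, and for any norm on $\R^p$,
\begin{equation}\label{eq:ratio}
\frac{\|\bar\theta-\theta^*\|}{\|\hat\theta_N-\theta^*\|}=1+o_P(1).
\end{equation}
\end{theorem}

Neither the exponent nor the little-$o$ can be relaxed.

\begin{theorem}[Sharpness]\label{thm:sharp}
For every $\alpha\in(0,1]$ there is a problem with $p=1$ that satisfies Assumption Set~\ref{as} and has $|b_n|\asymp n^{-\beta}$. For this problem, Eq.~\eqref{eq:ratio} holds if and only if $m=o(N^\nu)$. If $\alpha\le1/3$, the problem can be chosen with Gaussian gradients and $V_\theta\equiv\Sigma_\theta\equiv1$.
\end{theorem}

\paragraph{Scope.}
Assumption Set~\ref{as} is stronger than the one used by \citet{RN} for fixed $m$. Some strengthening is unavoidable: as $\alpha$ can be arbitrarily small in Theorem~\ref{thm:sharp}, their conditions alone guarantee no positive power of $N$. The Lipschitz condition on $\Sigma_\theta$ cannot be dropped either. Without it the bias can be of order $n^{-(1+\alpha)/2}$; see Remark~\ref{rem:cov} in Appendix~\ref{app:sharp}.

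\begin{remark}\label{rem:convex}
If the loss is convex on $\R^p$ and minimized without constraints, Eq.~\eqref{eq:ratio} only requires the assumptions on a small ball $\Theta$ around $\theta^*$. Indeed, the proof of Lemma~\ref{lem:shape}(a) shows that with probability $1-O(n^{-2})$ all minimizers over $\Theta$ are interior. They are then exactly the global minimizers, and we may take a union bound over the $m=o(n)$ machines.
\end{remark}

\paragraph{Limiting Distribution.}
For every sequence $m$, Eq.~\eqref{eq:main} shows that $\sqrt N(\bar\theta-\theta^*-b_n)$ has the same limit $\mathcal N(0,V^{-1}\Sigma V^{-1})$ as $\sqrt N(\hat\theta_N-\theta^*)$. When $m=o(N^\nu)$ the term $b_n$ can be omitted, so the usual confidence regions may be centered at $\bar\theta$.

\subsection{Second Order Bias}\label{sec:second}

For smooth losses, the leading bias term is $\delta/n$ with
\begin{equation}\label{eq:delta}
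\delta=\tfrac12\,V^{-1}\,\nabla_\theta\Tr\big(V_\theta^{-1}\Sigma_\theta\big)\Big|_{\theta=\theta^*}.
\end{equation}
This is the formula of \citet{RSU}, in the trace form that underlies the bias-reducing penalty of \citet{KL}. Written this way it involves no second derivative of $f$, so it makes sense for rough losses too. The next theorem gives conditions under which it is correct.

Let $\psi=\nabla f(Z,\theta^*)$. We call $\omega\in\R^p$ a \emph{non-lattice direction} if $\omega't=0$ for every $t$ with $|\E e^{it'\psi}|=1$. For example, if the law of $\psi$ has an absolutely continuous component, then every direction is non-lattice.

\begin{theorem}[Second Order Bias]\label{thm:bias}
Let Assumption Set~\ref{as} hold with $\alpha>1/3$, and let $V_\theta$ and $\Sigma_\theta$ be differentiable at $\theta^*$. Then for every non-lattice direction $\omega$,
\[
\omega'b_n=\omega'\delta/n+o(1/n).
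\]
\end{theorem}

Both restrictions are needed. At $\alpha=1/3$, the problem of Theorem~\ref{thm:sharp} has a Gaussian $\psi$ and $\delta=0$, yet $|b_n|\asymp1/n$. For the lattice case, take the sample $q$-quantile of uniform observations. Its mean is $\lceil nq\rceil/(n+1)$, so $nb_n$ has no limit.

Combining Theorems~\ref{thm:main} and~\ref{thm:bias} answers question (iii).

\begin{cor}[Accuracy Loss]\label{cor}
Under the conditions of Theorem~\ref{thm:bias}, if all directions are non-lattice, then for every sequence $m$,
\[
\frac{\E|\bar\theta-\theta^*|^2}{\E|\hat\theta_N-\theta^*|^2}
=1+\frac{m^2}{N}\,\frac{|\delta|^2}{\Tr(V^{-1}\Sigma V^{-1})}+o\Big(1+\frac{m^2}N\Big).
\]
If $m/\sqrt N\to\lambda<\infty$, then $\sqrt N(\bar\theta-\hat\theta_N)\to\lambda\delta$ in $L^2$.
\end{cor}

Thus, if $\delta\ne0$, a fixed tolerance $\epsilon$ for the relative excess error allows asymptotically $\{\epsilon N\Tr(V^{-1}\Sigma V^{-1})\}^{1/2}/|\delta|$ machines.

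\subsection{Examples}\label{sec:examples}

In both examples $Z=(X,Y)$, the predictors $X$ are bounded, and $Y$ has a conditional density $\pi(y|x)$. A dot denotes the derivative with respect to a scalar argument.

\subsubsection{Quantile Regression}
Let the conditional $q$-quantile of $Y$ be $X'\theta^*$, and let $f$ be the check loss, with gradient $X(1\{Y<X'\theta\}-q)$. Assume that $\pi$ and $\dot\pi$ are bounded and that $V$ is non-singular. Then A3 holds with $\alpha=1/2$, and
\begin{align*}
V_\theta&=\E[XX'\pi(X'\theta|X)],\\
\Sigma_\theta&=\E\big[XX'\{q^2+(1-2q)\Prob(Y<X'\theta|X)\}\big]-\nabla R(\theta)\nabla R(\theta)'
\end{align*}
are Lipschitz and differentiable. By Theorem~\ref{thm:main} and Remark~\ref{rem:convex}, the necessary condition $m=o(\sqrt N)$ of \citet{VCC} is also sufficient. Moreover,
\[
\delta=\tfrac12V^{-1}\E\Big[X\big\{(1-2q)\pi(X'\theta^*|X)\,X'V^{-1}X-\dot\pi(X'\theta^*|X)\,X'V^{-1}\Sigma V^{-1}X\big\}\Big].
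\]
Suppose that $X$ consists of an intercept and a vector with a density. Then $t'\psi$ has no atoms unless $t$ lies on the intercept axis. For compact $\Theta$, Theorem~\ref{thm:bias} therefore gives the exact second order bias of every slope.

\subsubsection{Non-Convex Robust Regression}
Let $f=\rho(Y-X'\theta)$ with $\rho$ Lipschitz. Suppose that $\pi(\cdot|x)$ has two derivatives whose $L^1$ norms are bounded in $x$. Moving the derivatives onto $\pi$ shows that $V_\theta$ and $\Sigma_\theta$ are continuously differentiable. Assume A1 and that $V,\Sigma$ are non-singular.

If $\dot\rho$ has bounded variation, as for the truncated losses $\min\{t^2,1\}$ and $\min\{|t|,1\}$, then A3 holds with $\alpha=1/2$. If $\dot\rho$ is $\alpha$-H\"older, A3 holds with that exponent. So $o(\sqrt N)$ machines may be used even when $\dot\rho$ is a nowhere differentiable $1/3$-H\"older function.

\section{Discussion}\label{sec:discussion}

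\paragraph{Insights.}
Over a distance $\ell$, the curvature of the risk contributes $\ell^2$ to $\hat R_n$, and the non-linear part of the noise contributes about $n^{-1/2}\ell^{1+\alpha}$. The two balance at $\ell=n^{-1/(2(1-\alpha))}$. Features of the loss on shorter scales change the minimal \emph{value} of $\hat R_n$ by about $\ell^2$. The proof expresses the bias as a derivative of the expected minimal value, which the sampling noise smooths over a distance $n^{-1/2}$. Short scales thus add $\sqrt n\,\ell^2$ to the bias, and this equals $1/n$ at $\alpha=1/3$.

The exponent recalls Onsager's threshold in fluid mechanics, and two of our ingredients come from that circle of ideas. Lemma~\ref{lem:incr} uses the quadratic commutator estimate of \citet{CET}, and the loss in Theorem~\ref{thm:sharp} hides part of its gradient variance in a spiral, as in \citet{Nash}.

The other tools also have precedents. Lindeberg replacement in a free energy follows \citet{Chatterjee}. Smoothing by the Gaussian summands already inserted appears in \citet{Bolthausen}, and moment matching with a Gaussian component in \citet{Zhilova}. Lemma~\ref{lem:stab} starts from the relation between stability and generalization \citep{SSSS}, and Appendix~\ref{app:bias} uses a Fourier argument of Choquet--Deny type.

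\paragraph{Future Research.}
We have not tracked the dependence on $p$, nor tried to minimize the number of moments in A2. The results concern exact global minimizers, and it would be useful to know which iterative solvers have equally small bias. In lattice directions we bound the bias but do not identify its leading term.

\appendix
\numberwithin{equation}{section}

\section{Local Shape of the Empirical Risk}

\subsection{Notation and Conventions}

In Appendices A, B and D we assume $\alpha\le1/2$. Replacing a larger $\alpha$ by $1/2$ preserves A3 and changes no conclusion. We also take $\theta^*=0$ and $f(Z,0)=0$, and put $u(\theta)=f(Z,\theta)-R(\theta)$, so that $\nabla u(0)=\psi$.

Shrink $B$ to at most half its radius, and so that $\Sigma_x\succeq cI$ and
\begin{equation}\label{eq:quad}
c|\theta-x|^2\le R(\theta)-R(x)-\nabla R(x)'(\theta-x)\le C|\theta-x|^2,\qquad x\in B,\ \theta\in\Theta.
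\end{equation}
For $\theta$ in a fixed neighborhood of $0$ this follows from A4. Outside that neighborhood $R(\theta)$ is bounded away from zero, while $R(x)$ and $\nabla R(x)$ are as small as we wish.

\begin{lemma}\label{lem:incr}
With $e=\theta-\vartheta$,
\begin{align}
\|u(\theta)-u(\vartheta)-\nabla u(x)'e\|_2&\le C|e|\,(|\theta-x|+|\vartheta-x|)^\alpha,&&x\in B,\ \theta,\vartheta\in\Theta,\label{eq:lin}\\
\E(u(\theta)-u(\vartheta))^2&=e'\Sigma_\theta e+O(|e|^{2+2\alpha}),&&\theta,\vartheta\in B.\label{eq:comm}
\end{align}
\end{lemma}
\begin{proof}
If $\theta$ or $\vartheta$ lies outside the original ball, Eq.~\eqref{eq:lin} follows from A2. Otherwise, by Fubini's theorem, $u(\theta)-u(\vartheta)=\int_0^1a_s\,ds$ almost surely, where $a_s=e'\nabla u(\vartheta+se)$. Minkowski's inequality and A3 give Eq.~\eqref{eq:lin}. For Eq.~\eqref{eq:comm}, take expectations in
\[
\Big(\int_0^1a_s\,ds\Big)^2=\int_0^1a_s^2\,ds-\frac12\int_0^1\!\!\int_0^1(a_s-a_t)^2\,ds\,dt
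\]
and apply A4 and A3.
\end{proof}

After shrinking $B$ once more, the right side of Eq.~\eqref{eq:comm} is at least $c|e|^2$.

Let $\zeta=\xi+2\iota\psi$, where $\xi\sim\mathcal N(0,\Sigma/2)$, $\iota\sim\mathrm{Bernoulli}(1/8)$ and $\psi$ are independent. Then $\zeta$ and $\psi$ have the same moments up to order three. A \emph{data summand} is a copy of the random function $u$, and a \emph{linear summand} is a copy of $\theta\mapsto\zeta'\theta$. Each summand is centered, satisfies Eq.~\eqref{eq:lin}, and has a Lipschitz bound $L\ge1$ with all moments finite.

A \emph{hybrid} is a function $S=nR+U$, where $U$ is a sum of between $n/2$ and $2n$ independent summands of either kind. In particular, $n\hat R_n$ is a hybrid. We write $\theta_S$ for a measurable minimizer of $S$. When symmetry in the summands is needed, we take the lexicographically smallest one.

Fix $A\ge1$ and define
\[
\ell=\begin{cases}n^{-1/(2(1-\alpha))},&\alpha\le1/3,\\ An^{-3/4},&\alpha>1/3,\end{cases}
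\qquad \tau=n\ell^2,\qquad \eta=n^{-1/2}\ell^{\alpha-1}.
\]
For large $n$ we have $n^{-3/4}\le\ell\le n^{-1/2}$ and $\eta\le1$. Also $\sqrt n\,\ell\to0$, and $\eta\to0$ if $\alpha>1/3$.

A random variable is $O_*(a_n)$ if its $L^q$ norm is $O(a_n)$ for every $q<\infty$, and $o_*(a_n)$ is defined likewise. All estimates are for large $n$, uniformly over hybrids and their minimizers. The constants in $O$ and $O_*$ do not depend on $A$. The threshold for $n$ and the $o$ terms may depend on it.

\subsection{Quadratic Bounds Around the Minimizer}

Let $G$ be a continuous process indexed by a subset of a ball of radius $\rho$ in $\R^p$. If $\|G_\theta-G_\vartheta\|_q\le K|\theta-\vartheta|$ for some $q>p$, then $\|\sup|G_\theta-G_\vartheta|\|_q\le C_qK\rho$ \citep[Corollary 2.2.5]{VW}. Together with Rosenthal's inequality, this gives, for any sum $U$ of at most $2n$ independent summands,
\begin{align}
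\sup_{|\theta|\le\rho}|U(\theta)|&=O_*(\sqrt n\,\rho),\label{eq:max1}\\
\sup_{|\theta-x|\le\rho}|U(\theta)-U(x)-\nabla U(x)'(\theta-x)|&=O_*(\sqrt n\,\rho^{1+\alpha}),\label{eq:max2}
\end{align}
uniformly in $x\in B$ and $\rho\ge\ell$. For the second bound, Eq.~\eqref{eq:lin} allows $K=C_q(\sqrt n\rho^\alpha+n^{1/q})$, and $\sqrt n\rho^\alpha\ge n^{1/8}$ dominates once $q\ge8$.

\begin{lemma}\label{lem:shape}
For every hybrid $S=nR+U$:
\begin{enumerate}[label=(\alph*)]
\item $\theta_S=-V^{-1}\nabla U(0)/n+o_*(n^{-1/2})=O_*(n^{-1/2})$, and $U(\theta_S)=O_*(1)$.
\item Let $F_S(y)=\{S(\theta_S+\ell y)-\min S\}/\tau$. There is a random variable $J\ge1$ with $J=O_*(1)$ such that
\[
c|y|^2-J\le F_S(y)\le C|y|^2+J\qquad\text{whenever }\theta_S+\ell y\in\Theta.
\]
\item If $\alpha>1/3$, then $F_S(y)\to\frac12y'Vy$ in probability, uniformly on compact sets.
\end{enumerate}
\end{lemma}

\begin{proof}
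(a) Summing Eq.~\eqref{eq:max1} over dyadic radii shows that
\[
J_0=\sup_\theta\frac{|U(\theta)|}{(1+\sqrt n|\theta|)^{3/2}}=O_*(1).
\]
Since $S(\theta_S)\le S(0)=0$, we have $cn|\theta_S|^2\le|U(\theta_S)|$. Hence every minimizer satisfies $\sqrt n|\theta_S|\le C(1+J_0)^2$, and both $O_*$ bounds follow. By Eq.~\eqref{eq:max2},
\[
S(y/\sqrt n)=\tfrac12y'Vy+y'\nabla U(0)/\sqrt n+o_P(1)
\]
uniformly on compact sets. This gives the expansion in probability, and the moment bounds upgrade it to every $L^q$.

(b) The event $\theta_S\notin\frac12B$ has probability $O(n^{-q})$ for every $q$. On it we may take $J$ to be $n$ times the sum of the Lipschitz bounds. We work on its complement from now on.

For a grid point $x\in B\cap\ell\mathbb Z^p$, set $d(x)=\nabla S(x)/(n\ell)$ and
\[
Y(x)=\sup_y\frac{|U(x+\ell y)-U(x)-\ell\nabla U(x)'y|}{\tau(1+|y|)^{7/4}}.
\]
As $1+\alpha<7/4$, summing Eq.~\eqref{eq:max2} over dyadic radii gives $Y(x)=O_*(\eta)$. By Eq.~\eqref{eq:quad},
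\begin{equation}\label{eq:local}
\Big|\frac{S(x+\ell y)-S(x)}{\tau}-d(x)'y-r_x(y)\Big|\le Y(x)(1+|y|)^{7/4},
\end{equation}
where $r_x(y)=\ell^{-2}\{R(x+\ell y)-R(x)-\ell\nabla R(x)'y\}$ lies between $c|y|^2$ and $C|y|^2$.

Let $\hat x$ be a grid point nearest to $\theta_S$, so that $\theta_S=\hat x+\ell y$ with $|y|\le\sqrt p/2$. Comparing this $y$ with $-\sqrt p\,d(\hat x)/|d(\hat x)|$ in Eq.~\eqref{eq:local} yields
\begin{equation}\label{eq:d}
|d(\hat x)|\le C(1+Y(\hat x)).
\end{equation}

We next show that $Y(\hat x)=O_*(\eta)$, although $\hat x$ is random. Split $U=U_1+U_2$ into independent parts with at least $n/5$ summands each. Define $Y_i(x)$ from $U_i$, so that $Y\le Y_1+Y_2$. The concentration inequality of \citet{Esseen} states that for any random vector $W$,
\[
\sup_z\Prob(|W-z|\le\rho)\le C\rho^p\int_{|t|\le1/\rho}|\E e^{it'W}|\,dt.
\]
The characteristic function of $\nabla U_i(x)$ is at most $e^{-cn|t|^2}$ in modulus for $|t|\le c$. For $W=\nabla U_i(x)$ and $\rho\ge n\ell$, the right side is therefore at most $C(\rho/\sqrt n)^p$.

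On $\{\hat x=x\}$, let $i$ index the larger of $Y_1(x),Y_2(x)$. Then $Y(x)\le2Y_i(x)$, and $|\nabla S(x)|\le Cn\ell(1+Y_i(x))$ by Eq.~\eqref{eq:d}. For each fixed $i$, condition on $U_i$ and apply the concentration bound to the other part. This gives
\[
\E[Y(x)^q;\hat x=x]\le C(\sqrt n\ell)^p\sum_{i=1}^2\E\big[Y_i(x)^q(1+Y_i(x))^p\big]\le C_q\eta^q(\sqrt n\ell)^p.
\]
For $t\ge1$, at most $C(t/(\sqrt n\ell))^p$ grid points can occur as $\hat x$ when $\sqrt n|\theta_S|\le t$. Hence
\[
\E[Y(\hat x)^{2q};\sqrt n|\theta_S|\le t]\le C_q\eta^{2q}t^p.
\]
Apply the Cauchy--Schwarz inequality on dyadic ranges of $\sqrt n|\theta_S|$, whose probabilities decay faster than any power by (a). We obtain $Y(\hat x)=O_*(\eta)$. Now Eqs.~\eqref{eq:local} and~\eqref{eq:d} and Young's inequality give (b) with $J=C(1+Y(\hat x))^8$.

(c) Here $Y(\hat x)\to0$ and $\hat x\to0$ in probability, and $d(\hat x)$ is tight. By Eq.~\eqref{eq:local}, $\{S(\hat x+\ell y)-S(\hat x)\}/\tau=d(\hat x)'y+\frac12y'Vy+o_P(1)$ uniformly on compact sets. Its minimizer $(\theta_S-\hat x)/\ell$ is bounded, so it equals $-V^{-1}d(\hat x)+o_P(1)$. Recentering there proves (c).
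\end{proof}

\subsection{The Gibbs Measure}

Let $\gb\cdot_S$ denote integration against the probability density on $\Theta$ proportional to $e^{-S/\tau}$. Let $\mu_S$, $\Omega_S$ and $Q_S$ be its mean, covariance matrix and third central moment tensor, and put
\[
\Lambda(S)=-\tau\log\Big(\ell^{-p}\int_\Theta e^{-S(\theta)/\tau}d\theta\Big).
\]
By convexity, $\Theta$ contains a fixed fraction of each ball of radius $\ell$ centered in $\Theta$. Lemma~\ref{lem:shape}(b) thus gives $ce^{-J}\le\int e^{-F_S}\le Ce^J$. The density of $y=(\theta-\theta_S)/\ell$ is at most $Ce^{2J-c|y|^2}$, and so $\gb{|y|^q}_S\le C_qJ^{q/2}$. Consequently,
\begin{equation}\label{eq:gibbs}
\gb{|\theta-\theta_S|^q}_S=O_*(\ell^q),\qquad \min S-\Lambda(S)=O_*(\tau).
\end{equation}
If $\alpha>1/3$, the same bounds and Lemma~\ref{lem:shape}(c) give, for a constant $c_V$ depending only on $V$,
\begin{equation}\label{eq:gauss}
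\Omega_S/\tau=V^{-1}/n+o_*(1/n),\qquad \min S-\Lambda(S)=c_V\tau+o_*(\tau).
\end{equation}
Both the Gibbs mass of $\Theta\setminus\frac12B$ and the indicator of $\mu_S\notin B$ are $O_*(n^{-q})$ for every $q$. Their contributions are absorbed in the error terms below.

Let $g$ be a further summand, with Lipschitz bound $L$, and let $t\in[0,1]$. Adding $tg$ to $S$ changes the increments $F_S(y)$ by at most $L|y|/(n\ell)\le L|y|$. The moment bound above therefore holds for $S+tg$, around $\theta_S$, with $J+CL^2$ in place of $J$.

The $j$-th derivative of $t\mapsto\Lambda(S+tg)$ is $(-\tau)^{1-j}$ times the $j$-th cumulant of $g(\theta)$ under $\gb\cdot_{S+tg}$. For $j\ge2$ this cumulant is $O_*(\ell^j)$. Writing $\kappa_j(g)$ for the cumulants at $t=0$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\Lambda(S+g)=\Lambda(S)+\gb g_S-\frac{\kappa_2(g)}{2\tau}+\frac{\kappa_3(g)}{6\tau^2}+O_*(\ell^4/\tau^3).
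\end{equation}
In the same way,
\begin{equation}\label{eq:taylormu}
\mu_{S+g}=\mu_S-\tau^{-1}\gb{(\theta-\mu_S)g}_S+O_*(\ell^3/\tau^2).
\end{equation}
Note that $\ell^2/\tau=1/n$ and $\ell^3/\tau^2=1/(n^2\ell)=o(1/n)$.

\section{Proof of Theorem~\ref{thm:main}}

We first compute the bias of the Gibbs mean, and then compare it with the bias of the minimizer.

\subsection{Bias of the Gibbs Mean}

\begin{lemma}\label{lem:mean}
For $S=n\hat R_n$ we have $\E\mu_S=O(\sqrt n\,\ell^2)$. Under the conditions of Theorem~\ref{thm:bias},
\[
\E\mu_S=\delta/n+O(A^{-2}/n)+o(1/n).
\]
\end{lemma}

\begin{proof}
We replace the data summands by linear summands, one at a time. For $0\le k<n$, let $T=T_k$ be a hybrid with $k$ linear and $n-1-k$ data summands. Let $u$ and $g=\zeta'\theta$ be further independent summands. Then
\begin{equation}\label{eq:tele}
\E\mu_S=\E\mu_{S_{\rm lin}}+\sum_{k=0}^{n-1}\E[\mu_{T_k+u}-\mu_{T_k+g}],
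\end{equation}
where $S_{\rm lin}$ has $n$ linear summands. The term $k=0$ is $o(1/n)$ by Eq.~\eqref{eq:taylormu}, because both $u$ and $g$ are centered.

\emph{One replacement.} For $k\ge1$, $T$ contains a term $W'\theta$, with $W\sim\mathcal N(0,k\Sigma/2)$ independent of the rest of $T$. We drop the subscript $T$. Differentiation in $W$ gives
\[
\partial_W\Lambda=\mu,\qquad\partial_W\mu=-\Omega/\tau,\qquad\partial_W\Omega=-Q/\tau.
\]
Put $s=2\Sigma^{-1}W/k=O_*(k^{-1/2})$. By Gaussian integration by parts, the $k$-th term of Eq.~\eqref{eq:tele} equals $\E[s\Delta]$, where
\[
\Delta=\E[\Lambda(T+u)-\Lambda(T+g)\mid T,W].
\]
We evaluate $\Delta$ by Eq.~\eqref{eq:taylor}. With $\theta,\theta^1,\theta^2,\theta^3$ drawn independently from the Gibbs measure,
\[
\kappa_2(u)=\tfrac12\gb{(u(\theta)-u(\theta^1))^2},\qquad
\kappa_3(u)=\Big\langle\prod_{i=1}^3(u(\theta)-u(\theta^i))\Big\rangle.
\]
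Let $\Pi(x)=\E[\nabla u(x)^{\otimes3}]$, which is $\alpha$-H\"older on $B$ by A2 and A3. Extend $\Pi$ and $\Sigma_x$ to $\R^p$ by projecting onto $B$. Write $\E_u$ for expectation over $u$ alone, and a colon for the contraction of tensors. Then
\[
\E_u\kappa_2(u)=\Tr(\Sigma_\mu\Omega)+O_*(\ell^{2+2\alpha}),\qquad
\E_u\kappa_3(u)=\Pi(\mu):Q+O_*(\ell^{3+\alpha}).
\]
The first relation follows from Eqs.~\eqref{eq:comm} and~\eqref{eq:gibbs}. For the second, linearize one factor at a time by Eq.~\eqref{eq:lin} at $x=\mu$, and bound the other two by A2. The corresponding expectations for $g$ are exactly $\Tr(\Sigma\Omega)$ and $\Pi(0):Q$.

Let $\tilde\Pi$ be a mollification of $\Pi-\Pi(0)$ at scale $\ell$. It differs from $\Pi-\Pi(0)$ by $O(\ell^\alpha)$, and its derivative is $O(\ell^{\alpha-1})$. We arrive at
\begin{equation}\label{eq:Delta}
\Delta=-\frac{\Tr\{(\Sigma_\mu-\Sigma)\Omega\}}{2\tau}+\frac{\tilde\Pi(\mu):Q}{6\tau^2}
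+O_*\Big(\frac{\ell^{2+2\alpha}}\tau+\frac{\ell^{3+\alpha}}{\tau^2}+\frac{\ell^4}{\tau^3}\Big).
\end{equation}

\emph{The remainder.} Since $\sum_{k<n}k^{-1/2}\le2\sqrt n$, the last term of Eq.~\eqref{eq:Delta} contributes to Eq.~\eqref{eq:tele}
\begin{equation}\label{eq:rem}
O\big(\eta^2\sqrt n\,\ell^2+\eta/n+n^{-5/2}\ell^{-2}\big).
\end{equation}

\emph{The cubic term.} A second integration by parts gives, for fixed indices,
\[
\E[s_a\tilde\Pi_{ijl}(\mu)Q_{ijl}]
=-\tau\,\E\big[\Omega_{ij}\{s_ls_a\tilde\Pi_{ijl}(\mu)-\partial_{W_l}(s_a\tilde\Pi_{ijl}(\mu))\}\big].
\]
Here $\tilde\Pi(\mu)=O_*(n^{-\alpha/2})$, $\partial_W\tilde\Pi(\mu)=O_*(\ell^{\alpha-1}/n)$ and $\partial_Ws=O(1/k)$. The middle term of Eq.~\eqref{eq:Delta} therefore contributes
\begin{equation}\label{eq:cubic}
\frac1n\sum_{k=1}^{n-1}O\Big(\frac{n^{-\alpha/2}}k+\frac{\ell^{\alpha-1}}{n\sqrt k}\Big)=o(1/n)+O(\eta/n).
\end{equation}

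\emph{The quadratic term.} The first term of Eq.~\eqref{eq:Delta} is $O_*(n^{-3/2})$ by A4, so it contributes $O(1/n)$. Under the conditions of Theorem~\ref{thm:bias}, Eq.~\eqref{eq:gauss} shows that it equals $-a_1'\mu/(2n)+o_*(n^{-3/2})$, where $a_1=\nabla_\theta\Tr(V^{-1}\Sigma_\theta)|_{0}$. Moreover,
\[
\E[s\,\mu'a_1]=-\E[\Omega]a_1/\tau=-V^{-1}a_1/n+o(1/n).
\]
Its total contribution is then $V^{-1}a_1/(2n)+o(1/n)$.

\emph{The end point.} Write $S_{\rm lin}=nR+v'\theta$, where $v$ has mean zero and covariance $n\Sigma$. Let $\chi$ be smooth, supported in the interior of $B$, and equal to one on $\frac12B$. From $\int\nabla(\chi e^{-S_{\rm lin}/\tau})=0$ we get $\gb{\chi(n\nabla R+v)}=\tau\gb{\nabla\chi}$. Thus $\E\gb{\chi\nabla R}=O(n^{-2})$. As $\chi\nabla R=V\theta+O(|\theta|^2)$, it follows that $\E\mu_{S_{\rm lin}}=O(1/n)$.

If $V_\theta$ is differentiable at $0$, then $\chi\nabla R=V\theta+\frac12\nabla^3R(0)[\theta,\theta]+o(|\theta|^2)$. By Lemma~\ref{lem:shape}(a) and Eq.~\eqref{eq:gibbs}, $n\E\gb{\theta\theta'}\to V^{-1}\Sigma V^{-1}$. Hence
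\[
\E\mu_{S_{\rm lin}}=V^{-1}a_2/(2n)+o(1/n),\qquad a_2=\nabla_\theta\Tr(V_\theta^{-1}\Sigma)\big|_0 .
\]

Since $\ell\ge n^{-3/4}$ and $\eta\le1$, each of these contributions is $O(\sqrt n\ell^2)$. If $\alpha>1/3$, Eqs.~\eqref{eq:rem} and~\eqref{eq:cubic} are $O(A^{-2}/n)+o(1/n)$. Finally, $\delta=\frac12V^{-1}(a_1+a_2)$.
\end{proof}

\subsection{Stability of the Minimum}

For a hybrid $T$, a continuous function $g$ and $a\ge0$, define
\begin{align*}
\Gamma_T(g)&=g(\theta_T)+\min T-\min(T+g)=\max_\theta\{g(\theta_T)-g(\theta)-T(\theta)+\min T\},\\
H_T(a)&=\max_\theta\{a|\theta-\theta_T|-T(\theta)+\min T\}.
\end{align*}
Thus $\Gamma_T(g)$ is the gain from minimizing again after $g$ is added. If $g$ is $a$-Lipschitz, then $0\le\Gamma_T(g)\le H_T(a)$. By Lemma~\ref{lem:shape}(b), any point $\theta^\circ$ attaining $H_T(a)$ satisfies
\begin{equation}\label{eq:crude}
|\theta^\circ-\theta_T|\le C(a/n+\ell\sqrt J),\qquad\text{so}\qquad H_T(a)\le C(a^2/n+a\ell\sqrt J).
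\end{equation}
In expectation a much better bound holds.

\begin{lemma}\label{lem:stab}
If $T$ has $n_1\in[n/2,n]$ summands, all of them data summands, then $\E H_T(a)\le C(1+a^2)/n$ for every $a\ge0$.
\end{lemma}

\begin{proof}
Let $G$ be a sum of $j$ further data summands, $1\le j\le n$. We have $\Gamma_T(G)\le G(\theta_T)-G(\theta_{T+G})$ and $\E G(\theta_T)=0$. Write $T+G=nR+U$ and choose $\theta_{T+G}$ symmetrically. By exchangeability and Lemma~\ref{lem:shape}(a),
\begin{equation}\label{eq:exch}
\E\Gamma_T(G)\le-\frac j{n_1+j}\,\E U(\theta_{T+G})\le Cj/n.
\end{equation}
For fixed $\theta,\vartheta\in B$ at distance $t$, the variable $G(\theta)-G(\vartheta)$ is centered, with variance at least $cjt^2$ and fourth moment at most $Cj^2t^4$. By H\"older's inequality its positive part has mean at least $c\sqrt j\,t$. The Paley--Zygmund inequality gives a constant $c_0>0$ with
\[
\Prob\big(G(\theta)-G(\vartheta)\ge c_0\sqrt j\,t\big)\ge c_0.
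\]
Condition on the summands of $T$, and apply this to $\theta_T$ and a point $\theta^\circ$ attaining $H_T(c_0\sqrt j)$. If both lie in $B$, then $\Gamma_T(G)\ge H_T(c_0\sqrt j)$ with conditional probability at least $c_0$. By Eq.~\eqref{eq:crude}, both do lie in $B$ except with probability $O(n^{-2})$, and $H_T(c_0\sqrt j)\le C\sqrt n$ always. So Eq.~\eqref{eq:exch} gives $\E H_T(c_0\sqrt j)\le Cj/n$.

By monotonicity this proves the lemma for $a\le c_0\sqrt n$. For larger $a$ it follows from Eq.~\eqref{eq:crude} and $\ell\le n^{-1/2}$.
\end{proof}

\subsection{From the Gibbs Mean to the Minimizer}

For a data summand $u$, put $h=\Sigma^{-1}\nabla u(0)$ and $\phi(\theta)=\E[h\,u(\theta)]$. The function $\phi$ is closer to the identity than A3 alone would suggest.

\begin{lemma}\label{lem:korn}
For $\theta,\vartheta\in\Theta$,
\[
|\phi(\theta)-\phi(\vartheta)-(\theta-\vartheta)|\le C(|\theta|+|\vartheta|)^{7\alpha/4}|\theta-\vartheta|.
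\]
\end{lemma}

\begin{proof}
Let $w(\theta)=\Sigma(\phi(\theta)-\theta)$. As $w$ is Lipschitz on $\Theta$, it suffices to show that $|Dw(\theta)|\le C|\theta|^{7\alpha/4}$ near $0$. On $B$, the Jacobian $Dw(\theta)=\E[\psi(\nabla u(\theta)-\psi)']$ is $\alpha$-H\"older and vanishes at $0$. Its symmetric part satisfies
\[
Dw(\theta)+Dw(\theta)'=\Sigma_\theta-\Sigma-\Cov(\nabla u(\theta)-\psi)=O(|\theta|^{2\alpha}).
\]
Let $B_r$ be the ball of small radius $r$ around $0$. For $1<q<\infty$, Korn's inequality \citep[see][]{DM} provides a constant skew-symmetric matrix $K_r$ with
\[
\|Dw-K_r\|_{L^q(B_r)}\le C_q\|Dw+Dw'\|_{L^q(B_r)}\le C_qr^{2\alpha+p/q}.
\]
By scaling, $C_q$ does not depend on $r$. For $|\theta|\le r/2$, average over the ball of radius $r^2$ around $\theta$, on which $Dw$ varies by $O(r^{2\alpha})$. This gives $|Dw(\theta)-K_r|\le C_qr^{2\alpha-p/q}$. The case $\theta=0$ bounds $K_r$ itself. Now take $r=2|\theta|$ and $q\ge4p/\alpha$.
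\end{proof}

\begin{lemma}\label{lem:transfer}
Let $T=n\hat R_n$ and $\theta_T=\hat\theta_n$, and let $u$ be an independent data summand. Then
\begin{equation}\label{eq:transfer}
b_n=\E\mu_T+\E[h\,\Gamma_T(u)]-\frac{\E[h\,\kappa_2(u)]}{2\tau}+O(\sqrt n\,\ell^2).
\end{equation}
If $\alpha>1/3$, the error term is $o(1/n)$.
\end{lemma}

\begin{proof}
Put $D(S)=\min S-\Lambda(S)$. The variable $D(T+u)$ is symmetric in the $n+1$ summands. In $\E[hD(T+u)]$ we may therefore replace $h$ by its average over these summands, which is centered and $O_*(n^{-1/2})$. By Eq.~\eqref{eq:gibbs},
\[
\E[hD(T+u)]=O(\tau/\sqrt n)=O(\sqrt n\,\ell^2).
\]
If $\alpha>1/3$, Eq.~\eqref{eq:gauss} improves this to $o(1/n)$. Also $\E[hD(T)]=0$ by independence.

On the other hand, by Eq.~\eqref{eq:taylor},
\[
D(T+u)-D(T)=u(\theta_T)-\gb u_T-\Gamma_T(u)+\frac{\kappa_2(u)}{2\tau}+o_*(1/n).
\]
Multiply by $h$ and take expectations. By Lemma~\ref{lem:korn} and Eq.~\eqref{eq:gibbs}, the first two terms give
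\[
\E[\phi(\theta_T)-\gb\phi_T]=b_n-\E\mu_T+O(\ell\,n^{-7\alpha/8}).
\]
It remains to check that $n^{-7\alpha/8}=o(\sqrt n\ell)$. For $\alpha\le1/3$ we have $\sqrt n\ell=n^{-\alpha/(2(1-\alpha))}\ge n^{-3\alpha/4}$. For $\alpha>1/3$ we have $\sqrt n\ell\ge n^{-1/4}$ and $7\alpha/8>1/4$.
\end{proof}

\subsection{Completing the Proof}

Take $A=1$, so that $\sqrt n\ell^2=n^{-\beta}$ in both cases. In Eq.~\eqref{eq:transfer}, the first term is $O(n^{-\beta})$ by Lemma~\ref{lem:mean}. By independence and Lemma~\ref{lem:stab}, the second has norm at most $\E[|h|H_T(L)]=O(1/n)$. The third is $O(\ell^2/\tau)=O(1/n)$. Hence $|b_n|=O(n^{-\beta})$.

By Lemma~\ref{lem:shape}(a), $\hat\theta_n=-V^{-1}n^{-1}\sum_{i\le n}\nabla f(Z_i,0)+r_n$, with $\E|r_n|^2=o(1/n)$ and $\E r_n=b_n$. The linear terms of $\bar\theta$ and $\hat\theta_N$ coincide, so
\[
\bar\theta-\hat\theta_N-b_n=\frac1m\sum_{j=1}^m(r_n^{(j)}-b_n)-r_N.
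\]
The second moment of this vector is at most $2\E|r_n|^2/m+2\E|r_N|^2=o(1/N)$. This proves Eq.~\eqref{eq:main}.

Finally,
\begin{equation}\label{eq:count}
\sqrt N\,n^{-\beta}=(m/N^\nu)^\beta.
\end{equation}
So $m=o(N^\nu)$ implies $\sqrt N(\bar\theta-\hat\theta_N)\to0$ in $L^2$. As $\sqrt N\hat\theta_N$ has a non-degenerate Gaussian limit, Eq.~\eqref{eq:ratio} follows.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

It suffices to construct problems with $|b_n|\asymp n^{-\beta}$. Indeed, if $m/N^\nu\not\to0$, then by Eq.~\eqref{eq:count} there is a subsequence along which $\sqrt Nb_n\to\lambda\ne0$, with $\lambda$ possibly infinite. By Eq.~\eqref{eq:main}, the ratio in Eq.~\eqref{eq:ratio} then converges in law to $|G+\lambda|/|G|$ for a non-degenerate Gaussian $G$. This limit is not equal to one.

Throughout, $\Theta=[-\frac12,\frac12]$ and $R(\theta)=\theta^2/2$. For $\alpha>1/3$, take $f=\theta^2/2+Z(\theta+\theta^2/2)$ with $Z\sim\mathcal N(0,1)$. Outside an event of exponentially small probability, $\hat\theta_n=-\bar Z/(1+\bar Z)$. Hence $nb_n\to1$.

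For $\alpha\le1/3$, let $\gamma=\alpha/(1-\alpha)\le1/2$, let $K\ge1$, and let $Z=(Z^0,Z^1,Z^2)\sim\mathcal N(0,I_3)$. Define
\begin{equation}\label{eq:spiral}
f(Z,\theta)=\frac{\theta^2}2+Z^0\int_0^\theta\sqrt{1-t_+^{2\gamma}}\,dt
+\int_0^{\theta_+}t^\gamma\big\{Z^1\cos(Kt^{-\gamma})+Z^2\sin(Kt^{-\gamma})\big\}\,dt.
\end{equation}
The gradient is Gaussian with variance one at every $\theta$, and A1, A2 and A4 hold.

For A3, the first integrand is $2\gamma$-H\"older, and $2\gamma\ge\alpha$. Consider the increment of $t^\gamma e^{iKt^{-\gamma}}$ over $[t-e,t]$, where $0<e\le t$. If $e\ge t/2$, it is at most $2t^\gamma\le Ce^\alpha$. Otherwise it is at most
\[
\min\{2t^\gamma,C_Ke/t\}\le C_K\,t^{\gamma(1-\alpha)}(e/t)^\alpha=C_Ke^\alpha.
\]
Thus A3 holds.

To compute the bias, put $k=1+2\gamma$ and $\epsilon=n^{-1/2}$. Write the sample mean as $\epsilon\xi$, with $\xi=(\xi_0,\xi_1,\xi_2)\sim\mathcal N(0,I_3)$. The first integral in Eq.~\eqref{eq:spiral} is
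\[
\phi(\theta)=\theta-\theta_+^k/(2k)+O(|\theta|^{k+2\gamma}).
\]
Integration by parts gives $|\int_0^\theta t^\gamma e^{iKt^{-\gamma}}dt|\le2\theta^k/(\gamma K)$ for $\theta\ge0$. Hence, with constants independent of $K$,
\begin{align*}
\epsilon^{-2}\hat R_n(\epsilon x)+\tfrac12\xi_0^2&=\tfrac12(x+\xi_0)^2+\epsilon^{2\gamma}E_n(x),\\
E_n(x)&=-\frac{\xi_0x_+^k}{2k}+O\Big(\frac{|\xi||x|^k}K\Big)+O\big(\epsilon^{2\gamma}|\xi||x|^{k+2\gamma}\big).
\end{align*}
Since $|\hat R_n(\theta)-\theta^2/2|\le\epsilon|\xi||\theta|$, the point $\hat x=\hat\theta_n/\epsilon$ satisfies $|\hat x|\le2|\xi|$. It follows that $\hat x+\xi_0\to0$ in probability. Except on the exponentially unlikely event $\epsilon\xi_0\notin\Theta$,
\begin{equation}\label{eq:sandwich}
E_n(\hat x)\le\epsilon^{-2\gamma}\big(\epsilon^{-2}\min\hat R_n+\tfrac12\xi_0^2\big)\le E_n(-\xi_0),
\end{equation}
and both bounds are dominated by a polynomial in $|\xi|$.

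As a function of $\xi_0$, $\min\hat R_n$ is concave and Lipschitz, with derivative $\epsilon\phi(\hat\theta_n)$ almost everywhere. Let $M_k=\E(\xi_0)_+^k$. Gaussian integration by parts, Eq.~\eqref{eq:sandwich} and $\E\xi_0^3=0$ give
\[
\E\phi(\hat\theta_n)=\epsilon^{-1}\E[\xi_0\min\hat R_n]=\epsilon^k\Big\{-\frac{M_{k+2}}{2k}+O(1/K)+o(1)\Big\}.
\]
Moreover, $\E[\hat\theta_n-\phi(\hat\theta_n)]=\epsilon^k\{M_k/(2k)+o(1)\}$ and $M_{k+2}=(k+1)M_k$. Adding,
\begin{equation}\label{eq:lower}
b_n=n^{-k/2}\big\{-\tfrac12M_k+O(1/K)+o(1)\big\}.
\end{equation}
As $k/2=\beta$, any sufficiently large fixed $K$ gives $|b_n|\asymp n^{-\beta}$.\hfill$\Box$

\begin{remark}\label{rem:cov}
For $\alpha\in(0,1)$, delete the last integral in Eq.~\eqref{eq:spiral} and set $\gamma=\alpha/2$. Then Assumption Set~\ref{as} holds, except that $\Sigma_\theta=1-\theta_+^\alpha$ is not Lipschitz. The same computation gives Eq.~\eqref{eq:lower} without the $O(1/K)$ term, so $|b_n|\asymp n^{-(1+\alpha)/2}$.
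\end{remark}

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

Let $T_0=n\hat R_n$, and let $u$ be an independent data summand with $\psi=\nabla u(0)$. By Eq.~\eqref{eq:lin} at $x=0$ and Eq.~\eqref{eq:gauss}, $n\E[h\kappa_2(u)]/\tau\to\E[h\,\psi'V^{-1}\psi]$. Lemmas~\ref{lem:mean} and~\ref{lem:transfer} give
\begin{equation}\label{eq:reduce}
nb_n-\delta=n\E[h\,\Gamma_{T_0}(u)]-\tfrac12\E[h\,\psi'V^{-1}\psi]+O(A^{-2})+o(1).
\end{equation}
Only the error terms depend on $A$, so letting $A\to\infty$ removes the term $O(A^{-2})$. We must show that the remaining difference tends to zero in the direction $\omega$. It is enough to prove this along a further subsequence of any given subsequence. Below, a vector $v$ is identified with the function $\theta\mapsto v'\theta$.

\subsection{Linearizing the Added Summands}

Fix $j\ge1$ and $v\in\R^p$. Let $T$ be as in Lemma~\ref{lem:stab}, let $G$ be a sum of $j$ further data summands, and put $\sigma_j=\nabla G(0)$. Let $L$ be $|v|$ plus the sum of their Lipschitz bounds, rounded up to an integer. We claim that
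\begin{equation}\label{eq:linearize}
n\,\E\big[L\,|\Gamma_T(G+v)-\Gamma_T(\sigma_j+v)|\big]\to0.
\end{equation}
Both maxima are attained at points with $T(\theta)-\min T\le L|\theta-\theta_T|$. Such points satisfy $|\theta-\theta_T|\le H_T(L+1)$. The difference in Eq.~\eqref{eq:linearize} is thus at most the supremum of $|r(\theta)-r(\theta_T)|$ over this ball, where $r(\theta)=G(\theta)-\sigma_j'\theta$.

For deterministic $x\in\Theta$, $\rho>0$ and $\lambda\in(0,1)$, take a $\lambda\rho$-net and use Eq.~\eqref{eq:lin}, with base point $0$, at its $O(\lambda^{-p})$ points. This gives
\[
\Big\|\sup_{|\theta-x|\le\rho}|r(\theta)-r(x)|\Big\|_2\le C_j\,\rho\,\{\lambda+\lambda^{-p/2}(|x|+\rho)^\alpha\}.
\]
Condition on the summands of $T$ and sum over the values $a$ of $L$. With $H_a=H_T(a+1)$, the left side of Eq.~\eqref{eq:linearize} is at most
\[
C_j\,n\sum_{a\ge1}a\,\Prob(L=a)^{1/2}\,\E\big[H_a\{\lambda+\lambda^{-p/2}(|\theta_T|+H_a)^\alpha\}\big].
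\]
By Lemma~\ref{lem:stab}, $\E H_a\le Ca^2/n$. By Eq.~\eqref{eq:crude}, $|\theta_T|+H_a\le a^2J_1$, where $J_1=O_*(n^{-1/2})$ does not depend on $a$. Splitting according to whether $J_1\le n^{-1/4}$ gives $\E[H_aJ_1^\alpha]\le a^2o(1/n)$, uniformly in $a$. As $L$ has all moments, the limit superior of the last display is $O(\lambda)$. Since $\lambda$ is arbitrary, Eq.~\eqref{eq:linearize} follows.

\subsection{The Limiting Gain}

Let $T_j$ be obtained from $T_0$ by deleting $j$ data summands. The functions $v\mapsto n\E\Gamma_{T_j}(v)$ are convex and vanish at $0$. By Lemma~\ref{lem:stab}, they lie between $0$ and $C(1+|v|^2)$ for $j\le n/2$. Along a diagonal subsequence they converge locally uniformly, for every fixed $j$, to functions $\Psi_j$ with the same properties.

Directly from the definition of $\Gamma$,
\begin{equation}\label{eq:cocycle}
\Gamma_{T+G}(v)=\Gamma_T(G+v)-\Gamma_T(G)+v'(\theta_{T+G}-\theta_T).
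\end{equation}
Apply this with $T=T_j$ and $T+G=T_0$. Multiply by $n$, take expectations and use Eq.~\eqref{eq:linearize}. Since a finite pointwise limit of affine functions is affine,
\begin{equation}\label{eq:harmonic}
\Psi_0(v)-\E\Psi_j(\sigma_j+v)\quad\text{is affine in }v.
\end{equation}

Let $g$ be a Schwartz function whose Fourier transform $\hat g$ has compact support in $\{t:\omega't\ne0\}$. Then $g$ integrates to zero against affine functions. By Eq.~\eqref{eq:harmonic}, $\int\Psi_0g=\int\Psi_jg_j$, where $g_j(v)=\E g(v-\sigma_j)$ has transform $\hat g(t)(\E e^{it'\psi})^j$.

Because $\omega$ is non-lattice, $|\E e^{it'\psi}|$ is bounded away from one on the support of $\hat g$. So $g_j\to0$ in the Schwartz space. The growth bound on $\Psi_j$ is uniform in $j$, and we conclude that $\int\Psi_0g=0$.

The Fourier transform of $\Psi_0$ is therefore supported in $\{\omega't=0\}$. It has finite order, so some power of $\omega't$ annihilates it. Hence $\Psi_0$ is a polynomial on each line parallel to $\omega$, and by the growth bound,
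\[
\Psi_0(v+t\omega)=\Psi_0(v)+t\,l_1(v)+t^2l_2(v),\qquad t\in\R.
\]
Convexity and quadratic growth give $|\Psi_0(v+t\omega)-\Psi_0(t\omega)|=O(|t|)$ as $|t|\to\infty$, so $l_2$ is constant. Then $\Psi_0+tl_1$ is convex for every real $t$, so $l_1$ is affine. Also $l_1(0)=0$, because $\Psi_0$ is minimized at $0$. It follows that the function
\[
P(v)=\Psi_0(v)-\tfrac12v'V^{-1}v
\]
has directional derivative $\partial_\omega P(v)=w'v$ for some $w\in\R^p$.

\subsection{Identifying the Limit}

Apply Eq.~\eqref{eq:cocycle} with $T=T_0$ and $G=u$, choosing $\theta_{T_0+u}$ symmetrically. Multiply by $n\psi$ and take expectations.

In the terms that are symmetric in the $n+1$ summands, $\psi$ may be replaced by its average over them. The left side is then $O(\sqrt n\ell)=o(1)$ by Eq.~\eqref{eq:crude}, and $n\E[\psi\,\theta_{T_0+u}']\to-\Sigma V^{-1}$ by Lemma~\ref{lem:shape}(a). Also $\E[\psi\,\theta_{T_0}']=0$. With Eq.~\eqref{eq:linearize} we obtain
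\[
\E\big[\psi\{\Psi_0(\psi+v)-\Psi_0(\psi)\}\big]=\Sigma V^{-1}v.
\]
Equivalently, the vector
\begin{equation}\label{eq:const}
e_0=\E[h\,P(\psi+v)]
\end{equation}
does not depend on $v$. By Eqs.~\eqref{eq:reduce} and~\eqref{eq:linearize}, $nb_n-\delta\to e_0$ along our subsequence. It remains to show that $\omega'e_0=0$.

Recall that $\E h=0$ and $\E[h\psi']=I$. Differentiating Eq.~\eqref{eq:const} in the direction $\omega$ gives $w=0$, so $\partial_\omega P\equiv0$.

Let $P_\rho$ be a mollification of $P$ at a large scale $\rho$. It also satisfies Eq.~\eqref{eq:const}, and its third derivatives at $v$ are $O((\rho+|v|)^2/\rho^3)$. Differentiate Eq.~\eqref{eq:const} for $P_\rho$ at $v=0$ and expand in $\psi$. This gives $\nabla^2P_\rho(0)=O(1/\rho)$. Expanding Eq.~\eqref{eq:const} itself then gives $e_0=\nabla P_\rho(0)+O(1/\rho)$. Since $\omega'\nabla P_\rho\equiv0$, letting $\rho\to\infty$ yields $\omega'e_0=0$.\hfill$\Box$

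\end{document}
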